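# MODEL CONFIDENCE SETS FROM PERTURBED RUNS OF A SELECTOR: FINITE-SAMPLE COVERAGE AND A SQUARE LAW FOR THE WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We build a nested model confidence set from a variable selector by rerunning it on responses with added Gaussian noise and reporting the intersection and the union of the selected models. Suppose the errors are Gaussian, or independent and sub-Gaussian, with a known bound on their scale, and the scale of the added noise is a suitable multiple of that bound. Suppose also that a perturbed run classifies each variable correctly with probability at least one half. Then the set covers the true model at the nominal level for every sample size, dimension, and design. Selection consistency is not needed. If a perturbed run makes $h$ mistakes on average, the default version leaves $O(h+h^2)$ variables undecided with any prescribed probability below one, whatever the dimension and without knowledge of $h$. For large $h$, the order $h^2$ is minimax optimal under our assumptions. It is optimal up to a factor $\sqrt{\log h}$ even for the lasso in a Gaussian linear model with identity design.

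**Key words and phrases:** Finite-sample coverage, Gaussian isoperimetry, Hamming risk, minimax width, nested MCS, shrinkage model selection.

## 1. Introduction

A model confidence set (MCS) describes the uncertainty in model selection by a collection of plausible models. Constructions include those of Hansen, Lunde and Nason (2011), Ferrari and Yang (2015), and Liu, Li and Jiang (2021). With many covariates, the candidate models cannot be enumerated. For this situation, Li et al. (2019) and Li and Jiang (2024) proposed rerunning a shrinkage selector on bootstrap samples and reporting a lower bound model (LBM) and an upper bound model (UBM). The models between the two form a nested MCS (NMCS). Its width is the number of variables left undecided.

The theory of these methods relies on consistent selection. If $\delta$ is the probability of selecting a nonoptimal model, the coverage bound of Li and Jiang (2024, Theorem 1) is at most $(1-\alpha-\delta)/(1-\delta)$. It approaches $1-\alpha$ only if $\delta\to0$, and in that case the selected model alone is an asymptotically valid confidence set. An MCS is most needed when the selector is likely to make mistakes. This raises two questions. Can reruns of such a selector give a valid MCS? How wide must the set be, relative to the number of mistakes?

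We answer both questions for selectors treated as black boxes. We assume that the noise is Gaussian, or independent and sub-Gaussian, with a known bound on its scale. The selector is run on responses with added noise. Our only condition on it is that such a run classifies each single variable correctly with probability at least $1/2$. The probability of selecting the whole model correctly may be exponentially small, or zero. Under these conditions, we prove the following.

1. The intersection and the union of the selected models form an NMCS with finite-sample coverage. The number of runs is set by the number of variables on which a pilot group of runs disagrees. The number of covariates, $p$, does not enter.
2. If a perturbed run misclassifies $h$ variables on average, the default version has width $O_P(h+h^2)$.
3. For large $h$, no procedure has a worst-case width of smaller order than $h^2$, even if it knows everything about the problem except the true model.

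We also determine how the optimal order changes with the amount of added noise. Avoiding $p$ is essential here. A union bound over the variables would require about $p/\alpha$ runs, and the union of that many selected models can contain nearly every variable.

Existing finite-sample MCSs use more of the structure of the problem. The repro samples method of Wang, Xie and Zhang (2022) covers the true Gaussian linear model without a signal strength condition, although the required number of simulated samples depends on the unknown separation between models. Tse (2026) evaluates a split likelihood ratio for each candidate model. Ning and Cheng (2020) study sparse confidence sets for normal means under a minimum signal condition. The Hamming risk itself is studied by Butucea et al. (2018). To our knowledge, no earlier result converts the Hamming risk of a general selector into a dimension-free bound on the width of a valid MCS, or identifies the cost of this conversion.

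Combining reruns of a selector is an established idea. Bach (2008) intersects bootstrap lasso supports to obtain consistency. Stability selection bounds the expected number of false selections (Meinshausen and Bühlmann (2010); Shah and Samworth (2013)). Adrian, Soloff and Willett (2024) guarantee stability of a set of models under deletion of an observation. Sun and Melikechi (2026) give concentration bounds, one variable at a time, for subsample selection frequencies. Our construction is closest to the range intervals of Hartigan (1969) and the HulC of Kuchibhotla, Balakrishnan and Wasserman (2024), and our condition on the selector is a discrete version of their median unbiasedness. The rectangular HulC splits the data into a number of batches that grows with the logarithm of the dimension. Preliminary steps that reduce a multiplicity correction appear in Romano, Shaikh and Wolf (2014) and Zrnic and Fithian (2024). There, the preliminary step uses a simultaneous confidence region for all parameters, which ours avoids.

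Section 2 describes the method, and Section 3 states its properties. Section 4 gives analytical examples, and Section 5 concludes. All proofs are in the Supplementary Material that follows the conclusion.

## 2. Methods

We describe the method for linear models, and then for generalized linear models (GLMs) and generalized additive models (GAMs). Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\bar\Phi(z_t)=t$.

### 2.1. Constructing a nested MCS from perturbed runs

#### 2.1.1. Linear models

Let

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{2.1}$$

where $X$ is any fixed $n\times p$ matrix. A model is a subset of $[p]=\{1,\ldots,p\}$, and $M_{\rm opt}$ denotes the most parsimonious true model. A selector is a measurable map $\hat M$ from $\mathbb R^n$ to models. It may depend on $X$ and on internal randomness. Screening and the choice of tuning parameters count as parts of the selector.

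Fix $\tau>0$, with $\tau=1$ as the default, and choose a nonrandom $s\ge\tau\sigma$. The perturbed runs are

$$\hat M^*_{[b]}=\hat M(y+s\xi_b),\qquad b=1,2,\ldots,\tag{2.2}$$

where the $\xi_b$ are independent $N(0,I_n)$ vectors, independent of $y$. Any internal randomness is drawn afresh in each run. The runs are centered at the data, so no fitted model is involved. After $B$ runs, define

$$\hat M_{\rm L}(B)=\bigcap_{b\le B}\hat M^*_{[b]},\qquad \hat M_{\rm U}(B)=\bigcup_{b\le B}\hat M^*_{[b]},\qquad w(B)=|\hat M_{\rm U}(B)|-|\hat M_{\rm L}(B)|.$$

To choose $B$, let $Z_1\sim N(0,1)$ and put

$$g_\tau(B)={\rm E}\{\Phi(Z_1/\tau)^B\},\qquad R_\tau(t)=\min\{B\ge1:g_\tau(B)\le t\}.\tag{2.3}$$

The function $g_\tau$ decreases to zero. For $\tau=1$, we have $g_1(B)=1/(B+1)$ and $R_1(t)=\lceil1/t\rceil-1$ for $t<1$.

**Algorithm 1:** A $100(1-\alpha)\%$ NMCS from perturbed runs.

1. Put $t_0=\alpha/10$, and carry out $B_0=R_\tau(t_0)$ runs.
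2. Record $w_0=w(B_0)$, the number of variables on which these runs disagree.
3. Continue until the total number of runs is $B_1=R_\tau\{t_0/(1+w_0)\}$.
4. Report the LBM $\hat M_{\rm L}=\hat M_{\rm L}(B_1)$ and the UBM $\hat M_{\rm U}=\hat M_{\rm U}(B_1)$.

With $\tau=1$ and $\alpha=0.05$, the algorithm makes 199 pilot runs, and then 200 further runs for each variable on which the pilot runs disagree.

#### 2.1.2. Extensions to GLMs and GAMs

Algorithm 1 does not use the form of the mean of $y$. It therefore applies unchanged to additive models with Gaussian errors. For other response distributions, only the choice of $s$ changes; see Proposition 1. For independent binary responses, one may take $s^2=1/2+\tau^2$. A selector that needs binary input can be composed with rounding at $1/2$, in which case the perturbation flips labels at random.

The elements of $[p]$ may index any binary features of the output. Examples are the inclusion of a group of covariates and the presence of a nonlinear component in a GAM.

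### 2.2. Two variants

The first variant adds no noise. Let the selector be deterministic. For $0<t<1/2$, let $L_t$ and $U_t$ be statistics such that

$$L_t\subseteq\hat M(y')\subseteq U_t\quad\text{whenever }\|y'-y\|<\sigma z_t.\tag{2.4}$$

Put $w_0=|U_{t_0}\setminus L_{t_0}|$ and $t_1=t_0/(1+w_0)$, and report $(L_{t_1},U_{t_1})$.

For the lasso, such bounds are easy to compute. Fix $\lambda>0$, and let $\hat M(y)$ consist of the variables that are nonzero in every minimizer of $\|y-X\beta\|^2/2+\lambda\|\beta\|_1$. Let $x_j\ne0$ be the $j$th column of $X$, and let $r_{-j}(y)$ be the lasso residual with that column removed. Then (2.4) holds with

$$T_j(y)=\frac{|x_j^{\rm T}r_{-j}(y)|-\lambda}{\|x_j\|},\qquad L_t=\{j:T_j>\sigma z_t\},\qquad U_t=\{j:T_j>-\sigma z_t\}.\tag{2.5}$$

The second variant needs no assumption on the noise. Suppose the data consist of $K$ independent and identically distributed batches. Run the selector independently on each batch, and form the intersection and the union of the $K$ models. Report this pair if its width $w$ satisfies $w+1\le\alpha2^{K-1}$. Otherwise, report $(\emptyset,[p])$.

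## 3. Theoretical Properties

We first study the coverage probability and the width of Algorithm 1. We then consider a fixed number of runs and the two variants.

### 3.1. Coverage probability of the NMCS

Let $\hat M^*$ denote one perturbed run, and let

$$a_j={\rm P}(j\in\hat M^*\triangle M_{\rm opt})$$

be the probability that it misclassifies variable $j$. Probabilities are taken jointly over the responses, the perturbations, and any internal randomness. We call $\sum_ja_j$ the Hamming risk. The assumptions are as follows.

**A1.** There are $\sigma_0\ge0$ and $\sigma>0$ such that $y+\sigma_0\xi$ has the same distribution as $\Psi(Z)$. Here, $\xi\sim N(0,I_n)$ is independent of $y$, $Z$ is a standard normal vector, and $\Psi$ is $\sigma$-Lipschitz in the Euclidean norm. The perturbation scale satisfies $s^2\ge\sigma_0^2+\tau^2\sigma^2$.

**A2.** $a_j\le1/2$ for every $j\in[p]$.

The map $\Psi$ need not be known. The next result verifies A1 with no restriction on the mean of $y$.

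**Proposition 1 (Response distributions).** *The distributional part of A1 holds in the following cases.*

*(i) If $y$ is Gaussian with covariance matrix at most $\sigma^2I_n$, it holds with $\sigma_0=0$.*

*(ii) If the $y_i$ are independent and take values in $[0,1]$, it holds with $\sigma_0^2=1/2$ and $\sigma=1$.*

*(iii) If the $y_i$ are independent and ${\rm P}(|y_i-\mu_i|>x)\le2\exp\{-x^2/(2v^2)\}$ for all $x\ge0$ and some constants $\mu_i$, it holds with $\sigma_0=4v$ and $\sigma=Cv$, where $C$ is an absolute constant.*

**Theorem 1.** *Under A1 and A2, for every $n$, $p$, and $\alpha\in(0,1)$, Algorithm 1 satisfies*

$${\rm P}(\hat M_{\rm L}\subseteq M_{\rm opt}\subseteq\hat M_{\rm U})\ge1-\alpha.\tag{3.1}$$

Some condition such as A2 is needed for an informative UBM, because arbitrarily small coefficients cannot be distinguished from zero; compare Donoho (1988). However, the proof uses no property of $M_{\rm opt}$ other than A2. That assumption always holds if $M_{\rm opt}$ is replaced by the majority model

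$$M_{\rm maj}=\{j:{\rm P}(j\in\hat M^*)>1/2\}.$$

Thus, under A1 alone, the NMCS covers $M_{\rm maj}$ with probability at least $1-\alpha$, for every selector. On this event, it misplaces no variable with $a_j<1/2$.

### 3.2. Width of the NMCS

For $h\ge2$, define

$$W_\tau(h)=h^{1+1/\tau^2}(\log h)^{(1-1/\tau^2)/2},\qquad\text{so that }W_1(h)=h^2.\tag{3.2}$$

**Theorem 2.** *Suppose the Hamming risk is at most $h$, and let $0<\delta<1/2$. With probability at least $1-2\delta$, Algorithm 1 satisfies*

$$B_1\le\bar B:=R_\tau\Big(\frac{t_0}{1+B_0h/\delta}\Big),\qquad w(B_1)\le\frac{\bar Bh}{\delta}.\tag{3.3}$$

*For $\tau=1$, the width bound is at most $x(1+x)$, where $x=10h/(\alpha\delta)$. For any $\tau>0$ and $h\ge2$, it is at most $CW_\tau(h)$, where $C$ depends only on $\alpha$, $\delta$, and $\tau$. Moreover,*

$${\rm P}(\hat M_{\rm L}=\hat M_{\rm U}=M_{\rm opt})\ge1-B_0\,{\rm P}(\hat M^*\ne M_{\rm opt}).\tag{3.4}$$

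The algorithm does not use $h$, so its width adapts to the risk of the selector at the actual distribution. The next theorem shows that the rate $W_\tau(h)$ cannot be improved by any method.

**Theorem 3.** *Fix $\tau>0$ and $\rho\in(0,1)$. There are $c>0$ and $h_0$ such that the following holds for every $h\ge h_0$, in each of cases (i) and (ii) below. There exist $p$, a selector, and distributions ${\rm P}_M$, indexed by the true models $M\subseteq[p]$ with $|M|\le h$, that satisfy A1 and A2 with $\sigma_0=0$, $\sigma=1$, $s=\tau$, and Hamming risk at most $h$. For this family, every pair of possibly randomized statistics $(L,U)$ satisfies*

$$\min_{|M|\le h}{\rm P}_M(L\subseteq M\subseteq U,\ |U\setminus L|\le cW)\le\rho.\tag{3.5}$$

*(i) $W=W_\tau(h)$, and the responses are independent normal or truncated normal variables.*

*(ii) $W=W_\tau(h)/\sqrt{\log h}$, the data follow (2.1) with $X=I_p$, and the selector is the lasso.*

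By (3.5), any procedure with coverage $1-\alpha$ on the family has width exceeding $cW$ with probability at least $1-\alpha-\rho$, for some $M$. Theorems 1–3 therefore identify $W_\tau(h)$ as the minimax order of the width under A1 and A2. For $\tau=1$, this is a square law: $h$ mistakes in selection cost, in the worst case, $h^2$ undecided variables.

The exponent $1+1/\tau^2$ also explains why the risk must be measured at an increased noise level. In case (ii), the unperturbed lasso has error probabilities at most $1/2$ and Hamming risk at most $h$ as well. Because $\tau$ can be arbitrarily small, no procedure that is valid on all these families has a width bounded by a fixed polynomial in the unperturbed risk.

### 3.3. A fixed number of runs and the LogP measure

Let

$$d(B)=|\hat M_{\rm L}(B)\setminus M_{\rm opt}|+|M_{\rm opt}\setminus\hat M_{\rm U}(B)|$$

be the number of variables misplaced after $B$ runs. Let ${\rm LogP}^*=\log{\rm P}(\hat M^*\ne M_{\rm opt})$. This is the LogP measure of Liu, Li and Jiang (2021) for a perturbed run.

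**Theorem 4.** *Under A1 and A2, for every fixed $B\ge1$, with the convention $0/0=0$,*

$${\rm E}\Big\{\frac{d(B)}{d(B)+w(B)}\Big\}\le2g_\tau(B)\exp({\rm LogP}^*).\tag{3.6}$$

*For every $B$ and $\tau$, there is a problem satisfying A1 and A2 in which both sides equal $2g_\tau(B)$.*

Take $\tau=1$. Under A1 and A2, the probability that 39 runs all select the same wrong model is then at most $0.05$, however many candidate models there are.

Markov's inequality also gives ${\rm P}\{d(B)>w(B)\}\le4/(B+1)$. The first run misclassifies at most $d(B)+w(B)$ variables. Hence, if $B+1\ge4/\alpha$, the Hamming ball with center $\hat M^*_{[1]}$ and radius $2w(B)$ has coverage at least $1-\alpha$. Its expected radius is at most $2Bh$. Thus, the number of mistakes can be bounded at the linear rate. The quadratic cost arises because an NMCS must also say where the mistakes could be.

### 3.4. Properties of the two variants

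**Theorem 5.** *Suppose the distributional part of A1 holds with $\sigma_0=0$. Let the selector be deterministic, with ${\rm P}\{j\in\hat M(y)\triangle M_{\rm opt}\}\le1/2$ for every $j$. Then the first variant covers $M_{\rm opt}$ with probability at least $1-\alpha$. For the lasso with fixed $\lambda$, the bounds (2.5) satisfy (2.4).*

The condition on the selector in Theorem 5 concerns the original data. It holds for all large $n$ whenever the selector is consistent. We do not claim a width bound for this variant.

**Theorem 6.** *(i) Suppose that, on one batch, the selector misclassifies each variable with probability at most $1/2$ and has Hamming risk at most $h$. Then the second variant covers $M_{\rm opt}$ with probability at least $1-\alpha$. If $1+Kh/\delta\le\alpha2^{K-1}$, its width is at most $Kh/\delta$ with probability at least $1-\delta$.*

*(ii) Let $\rho\in(0,1)$, $2^K\le\rho h/33$, and $p\ge2^{K+4}h$. There is a family of regression models with random design, satisfying the conditions on the selector in (i), for which every pair $(L,U)$ satisfies (3.5) with $cW$ replaced by $2^{-K-4}p$.*

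For fixed error probabilities, $\log_2h+\log_2\log_2h+O(1)$ batches therefore suffice for a width free of $p$. With fewer than $\log_2h-O(1)$ batches, no such bound holds for all distributions. Under A1, by contrast, a constant-factor increase in the noise level is enough for every $h$.

## 4. Examples

### 4.1. One borderline variable

Let $n=p=1$ and $y\sim N(\lambda,1)$, and select the variable if $|y|>\lambda$, where $2\bar\Phi(\lambda)<\alpha$. The selector is correct with probability above $1/2$, with or without added noise, so Theorems 1 and 5 apply.

Consider instead the NMCS of Li and Jiang (2024), with known variance and exact bootstrap probabilities. If the variable is missed, the bootstrap samples are drawn under the empty model, and they reproduce it with probability above $1-\alpha$. The reported set then contains only the empty model. Its coverage is at most $1/2+\bar\Phi(2\lambda)$. Thus, a bootstrap from the selected model does not have property (3.1) under our assumptions.

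### 4.2. Many borderline variables

In (2.1), let $X^{\rm T}X=I_p$, $p\ge2$, and $\sigma=s=\tau=1$. Use the lasso with $\lambda=2\sqrt{\log p}$, and suppose the $q$ nonzero coefficients satisfy $|\beta_j|\ge\lambda$. Each irrelevant variable has $a_j=2\bar\Phi(\sqrt{2\log p})\le1/p$. Hence, A2 holds, and the Hamming risk is at most

$$1+\sum_{j\in M_{\rm opt}}\bar\Phi\Big(\frac{|\beta_j|-\lambda}{\sqrt2}\Big)\le1+\frac q2.$$

If all nonzero coefficients equal $\lambda$, the lasso selects $M_{\rm opt}$ with probability at most $\{1/2+\bar\Phi(2\lambda)\}^q$. Algorithm 1 nevertheless has the nominal coverage and width $O_P(1+q^2)$, uniformly in $p$.

### 4.3. Consistent selection

With Gaussian errors, the conditions of Zhao and Yu (2006) give selection consistency of the lasso for every fixed error variance, and they allow $p\gg n$. They therefore give consistency of a perturbed run with fixed $s$. By (3.4), the NMCS then equals $\{M_{\rm opt}\}$ with probability tending to one.

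## 5. Conclusion

Under A1, reruns of a selector give a finite-sample model confidence set as soon as a perturbed run is right about each variable at least half of the time. The width is controlled by the Hamming risk of that run, and its worst-case order is optimal.

Several limitations remain. Algorithm 1 needs a known bound on the noise scale. Assumption A2 cannot in general be checked from the data, and without it the target is the majority model. The constant 10 in the algorithm and the constants for non-Gaussian responses have not been optimized. The latter call for substantial added noise, which makes A2 more demanding. For Gaussian linear models, a factor $\sqrt{\log h}$ separates our upper and lower bounds. We have not studied the numerical performance of the method.

## Supplementary Material

### S1. Known results used in the proofs

**(F1)** If $Z$ is a standard normal vector, $A$ is a Borel set with ${\rm P}(Z\in A)\ge\Phi(x)$, and $r>0$, then ${\rm P}\{{\rm dist}(Z,A)<r\}\ge\Phi(x+r)$. This is the Gaussian isoperimetric inequality (Borell (1975); Sudakov and Tsirelson (1978)).

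**(F2)** If a distribution on $\mathbb R$ has a log-concave density with respect to $N(0,1)$, it is the image of $N(0,1)$ under a 1-Lipschitz map (Caffarelli (2000)).

**(F3)** If $V\ge0$ has a distribution function $F$ that is regularly varying at zero with index $\gamma>0$, then ${\rm E}(e^{-BV})\sim\Gamma(1+\gamma)F(1/B)$ as $B\to\infty$ (Feller (1971, Section XIII.5)).

We write $u\asymp v$ if $u/v$ is bounded away from zero and infinity. Mills' relation $\bar\Phi(z)\sim\phi(z)/z$ implies that, for fixed $\gamma>0$ and some $C_\gamma>0$,

$$\bar\Phi(\gamma z_v)\sim C_\gamma v^{\gamma^2}\{\log(1/v)\}^{(\gamma^2-1)/2},\qquad v\downarrow0.\tag{S.1}$$

### S2. Agreement between perturbed runs

For isotropic Gaussian data, the following lemma is a consequence of the noise stability theorem of Borell (1985); see also Isaksson and Mossel (2012). Mossel et al. (2006) study the corresponding agreement problem for random bits. The Lipschitz property in Step 1 is used in randomized smoothing (Cohen, Rosenfeld and Kolter (2019)). We give a direct proof under A1.

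**Lemma 1.** *Assume A1. If $\mathcal A$ is a class of models with $a={\rm P}(\hat M^*\in\mathcal A)\le1/2$, then*

$${\rm P}(\hat M^*_{[1]},\ldots,\hat M^*_{[B]}\in\mathcal A)\le2a\,g_\tau(B).$$

*Proof.* We may assume that $a>0$.

*Step 1: reduction to a Lipschitz function.* For $u\in\mathbb R^n$, let $f(u)={\rm P}\{\hat M(u)\in\mathcal A\}$, the probability being over the internal randomness. Put $s_1=(s^2-\sigma_0^2)^{1/2}\ge\tau\sigma$ and $q(u)={\rm E}f(u+s_1\xi)$. Given $y$, the runs are independent, and each falls in $\mathcal A$ with probability ${\rm E}\{q(y+\sigma_0\xi)\mid y\}$. Jensen's inequality and A1 give

$${\rm P}(\hat M^*_{[1]},\ldots,\hat M^*_{[B]}\in\mathcal A)\le{\rm E}[q\{\Psi(Z)\}^B],\qquad{\rm E}[q\{\Psi(Z)\}]=a.\tag{S.2}$$

Because $0<a<1$, the function $f$ is neither zero almost everywhere nor one almost everywhere. Thus, $0<q<1$. The Neyman–Pearson lemma for $N(u,s_1^2I_n)$ against $N(u',s_1^2I_n)$ gives

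$$q(u')\le\Phi[\Phi^{-1}\{q(u)\}+\|u-u'\|/s_1].$$

Hence, $\Phi^{-1}\circ q$ is $(1/s_1)$-Lipschitz, and $H=\Phi^{-1}[q\{\Psi(Z)\}]$ is a $(1/\tau)$-Lipschitz function of $Z$.

Define $Q(z)=\inf\{x:{\rm P}(H\le x)\ge\Phi(z)\}$, so that $Q(Z_1)$ has the distribution of $H$. Applying (F1) to the set $\{H\le Q(z)\}$ gives

$$0\le Q(z+r)-Q(z)\le r/\tau,\qquad r>0.$$

*Step 2: comparison with a linear function.* Choose $\theta$ such that ${\rm E}\Phi(\theta+Z_1/\tau)=a$. Since $a\le1/2$, we have $\theta\le0$. Put $V=\Phi\{Q(Z_1)\}$ and $V_0=\Phi(\theta+Z_1/\tau)$. The function $Q(z)-\theta-z/\tau$ is continuous and nonincreasing. It vanishes at some point $z^\circ$, because ${\rm E}V={\rm E}V_0$.

Let $v^\circ=\Phi\{Q(z^\circ)\}$. If $Z_1\le z^\circ$, then $V_0\le V\le v^\circ$. If $Z_1\ge z^\circ$, then $v^\circ\le V\le V_0$. In both cases, the mean value theorem gives

$$V^B-V_0^B\le B(v^\circ)^{B-1}(V-V_0).$$

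Taking expectations shows that ${\rm E}V^B\le{\rm E}V_0^B$.

*Step 3: monotonicity in $\theta$.* The ratio ${\rm E}V_0^B/{\rm E}V_0$ is the mean of $\Phi(x)^{B-1}$ under the density proportional to

$$\Phi(x)\exp(-\tau^2x^2/2+\tau^2\theta x).$$

Its derivative in $\theta$ is $\tau^2$ times the covariance of $x$ and $\Phi(x)^{B-1}$ under this density, which is nonnegative. At $\theta=0$, the ratio equals $2g_\tau(B)$. Hence, ${\rm E}V_0^B\le2ag_\tau(B)$, and (S.2) completes the proof. ∎

### S3. Proofs of Theorems 1 and 5

The next lemma removes the dependence on $p$. The variables are packed into as few blocks as possible, subject to each block containing a mistake with probability at most $1/2$. A union bound is needed only over the blocks. Their number is unknown, but minimality forces the pilot width to be large when there are many of them.

**Lemma 2.** *Let $\tilde M$ be a random model with ${\rm P}(j\in\tilde M\triangle M_{\rm opt})\le1/2$ for every $j$. For $0<t<1/2$, let $\mathcal H(t)$ be nonempty random families of models that grow as $t$ decreases. Suppose that, for every fixed class $\mathcal A$ of models and every $t$,*

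$${\rm P}(\tilde M\in\mathcal A)\le\tfrac12\quad\Longrightarrow\quad{\rm P}\{\mathcal H(t)\subseteq\mathcal A\}\le t.\tag{S.3}$$

*Let $L_t\subseteq M\subseteq U_t$ for every $M\in\mathcal H(t)$. Put $t_0=\alpha/10$, $w_0=|U_{t_0}\setminus L_{t_0}|$, and $t_1=t_0/(1+w_0)$. Then ${\rm P}(L_{t_1}\subseteq M_{\rm opt}\subseteq U_{t_1})\ge1-\alpha$.*

*Proof.* For $S\subseteq[p]$, let

$$\mathcal A_S=\{M:(M\triangle M_{\rm opt})\cap S\ne\emptyset\}.$$

Call $S$ *light* if ${\rm P}(\tilde M\in\mathcal A_S)\le1/2$. Singletons are light. We can therefore fix a partition of $[p]$ into light blocks $S_1,\ldots,S_m$ with $m$ as small as possible. This partition is nonrandom. By minimality, the union of two different blocks is not light.

Form $k=\lfloor m/2\rfloor$ disjoint pairs of blocks. Call a pair $(S,S')$ *quiet* if $S\cup S'$ does not meet $U_{t_0}\setminus L_{t_0}$. For a quiet pair, all members of $\mathcal H(t_0)$ agree on $S\cup S'$. They therefore share a mistake in $S$, share a mistake in $S'$, or make no mistake in $S\cup S'$. In other words, $\mathcal H(t_0)$ is contained in one of

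$$\mathcal A_S,\qquad\mathcal A_{S'},\qquad(\mathcal A_{S\cup S'})^c.$$

Each of these classes contains $\tilde M$ with probability at most $1/2$. By (S.3), a given pair is quiet with probability at most $3t_0$. Every pair that is not quiet contributes at least one variable to $w_0$. Markov's inequality, applied to the number of quiet pairs, gives

$${\rm P}(w_0<k/2)\le6t_0.\tag{S.4}$$

This also holds trivially when $k=0$.

Let $t_*=t_0/(1+k/2)$, which is nonrandom. Suppose that $w_0\ge k/2$ and that coverage fails. Some variable then lies in $L_{t_1}\setminus M_{\rm opt}$ or in $M_{\rm opt}\setminus U_{t_1}$, so every member of $\mathcal H(t_1)$ misclassifies it. Since $t_1\le t_*$, we have $\mathcal H(t_*)\subseteq\mathcal H(t_1)$. Thus, $\mathcal H(t_*)\subseteq\mathcal A_{S_i}$ for some $i$. By (S.3), this event has probability at most

$$mt_*\le\frac{2k+1}{1+k/2}\,t_0\le4t_0.$$

Together with (S.4), the failure probability is at most $10t_0=\alpha$. ∎

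*Proof of Theorem 1.* Apply Lemma 2 with $\tilde M=\hat M^*$ and $\mathcal H(t)=\{\hat M^*_{[b]}:b\le R_\tau(t)\}$. Let $L_t$ and $U_t$ be the intersection and the union of this family. Lemma 1 gives (S.3). ∎

*Proof of Theorem 5.* Take $\tilde M=\hat M(y)$ and $\mathcal H(t)=\{\hat M(y'):\|y'-y\|<\sigma z_t\}$. Suppose ${\rm P}(\tilde M\in\mathcal A)\le1/2$, and put $A=\{u:\hat M(u)\notin\mathcal A\}$. Then $\Psi^{-1}(A)$ has Gaussian measure at least $1/2$. By (F1) and the Lipschitz property of $\Psi$, we have ${\rm P}\{{\rm dist}(y,A)<\sigma z_t\}\ge1-t$. This proves (S.3), and Lemma 2 gives the coverage.

For the lasso, the Karush–Kuhn–Tucker conditions show that some minimizer has $\beta_j=0$ if and only if $|x_j^{\rm T}r_{-j}(y)|\le\lambda$. Thus, $\hat M(y)=\{j:T_j(y)>0\}$. The residual $r_{-j}(y)$ is the Euclidean projection of $y$ onto the convex set $\{r:|x_i^{\rm T}r|\le\lambda\text{ for }i\ne j\}$ (Tibshirani and Taylor (2012)). Hence, $T_j$ is 1-Lipschitz, and (2.5) satisfies (2.4). ∎

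### S4. Proof of Theorem 2

A variable that is undecided after $B$ runs is misclassified in at least one of them. Hence, ${\rm E}w(B)\le Bh$ for fixed $B$. By Markov's inequality, with probability at least $1-2\delta$, both $w(B_0)\le B_0h/\delta$ and $w(\bar B)\le\bar Bh/\delta$ hold. The first inequality gives $B_1\le\bar B$. Since $w(B)$ is nondecreasing in $B$, (3.3) follows. For $\tau=1$, the bound $x(1+x)$ follows from $R_1(t)\le1/t$.

For general $\tau$, put $V=\bar\Phi(Z_1/\tau)$. Then ${\rm P}(V\le v)=\bar\Phi(\tau z_v)$. By (S.1) and (F3), for $B\ge2$,

$$g_\tau(B)={\rm E}\{(1-V)^B\}\le{\rm E}(e^{-BV})\le C'B^{-\tau^2}(\log B)^{(\tau^2-1)/2}.$$

Inverting this bound gives

$$R_\tau(t)\le C''t^{-1/\tau^2}\{\log(1/t)\}^{(1-1/\tau^2)/2},\qquad0<t\le1/10,$$

where $C'$ and $C''$ depend only on $\tau$. For $h\ge2$, the argument of $R_\tau$ in (3.3) is of order $1/h$. Hence, $\bar Bh/\delta\le CW_\tau(h)$.

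Finally, if all pilot runs select $M_{\rm opt}$, then $w_0=0$ and $B_1=B_0$, and the output is $\{M_{\rm opt}\}$. A union bound over the pilot runs gives (3.4). ∎

### S5. Proofs of Theorems 4 and 6(i)

*Proof of Theorem 4.* We use the random ordering device of Broder (1997). Put $E_b=\hat M^*_{[b]}\triangle M_{\rm opt}$. Then

$$d(B)=\Big|\bigcap_{b\le B}E_b\Big|,\qquad d(B)+w(B)=\Big|\bigcup_{b\le B}E_b\Big|.$$

For an ordering $o$ of $[p]$, let $\mathcal A_{o,j}$ be the class of models whose first misclassified variable under $o$ is $j$. Put $a_{o,j}={\rm P}(\hat M^*\in\mathcal A_{o,j})$. Then $a_{o,j}\le a_j\le1/2$ and $\sum_ja_{o,j}=\exp({\rm LogP}^*)$. By Lemma 1,

$${\rm P}(\text{all }B\text{ runs lie in }\mathcal A_{o,j}\text{ for some }j)\le2g_\tau(B)\exp({\rm LogP}^*).\tag{S.5}$$

The event in (S.5) occurs exactly when $\bigcup_bE_b$ is nonempty and its first element lies in $\bigcap_bE_b$. For given runs, the proportion of orderings with this property is $d(B)/\{d(B)+w(B)\}$. Averaging (S.5) over $o$ proves (3.6).

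For equality, take $n=1$, $p=2$, $y\sim N(0,1)$, $s=\tau$, and $M_{\rm opt}=\emptyset$. Select $\{1\}$ if the response is positive, and $\{2\}$ otherwise. Then $a_1=a_2=1/2$ and ${\rm LogP}^*=0$. The ratio in (3.6) is the indicator that all perturbed responses have the same sign, which has probability $2g_\tau(B)$. ∎

*Proof of Theorem 6(i).* Repeat the preceding argument with the $K$ batch models as runs. By independence, the left side of (S.5) is $\sum_ja_{o,j}^K\le2^{1-K}$. Hence, ${\rm E}\{d/(d+w)\}\le2^{1-K}$, where $d$ and $w$ refer to the intersection and the union of the batch models.

If the reported set fails to cover, then $d\ge1$ and $w+1\le\alpha2^{K-1}$. These inequalities imply $d/(d+w)\ge2^{1-K}/\alpha$, which has probability at most $\alpha$ by Markov's inequality. The width statement follows from ${\rm E}w\le Kh$, again by Markov's inequality. ∎

### S6. Proofs of Theorems 3 and 6(ii)

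The three lower bounds follow from one lemma. It describes when a few relevant variables are likely to be hidden among many irrelevant ones.

**Lemma 3.** *Let the data consist of independent components $Y_1,\ldots,Y_p$. Under ${\rm P}_M$, let $Y_j$ have law $Q_1$ if $j\in M$, and law $Q_0$ otherwise. Suppose that, for a measurable set $G$ and some $r>0$, we have $Q_1(A)\ge rQ_0(A)$ for all measurable $A\subseteq G$. For $h\ge1$, put*

$$N=pQ_0(G),\qquad\Lambda=hrQ_0(G).$$

*If $N\ge16h$, then every possibly randomized pair $(L,U)$ satisfies*

$$\min_{|M|\le h}{\rm P}_M(L\subseteq M\subseteq U,\ |U\setminus L|\le N/16)\le33/\Lambda.$$

*Proof.* Draw $M$ at random by including each variable independently with probability $\pi=h/(2p)\le1/2$. Let $J=\{j:Y_j\in G\}$. Marginally, $|J|$ is binomial with mean at least $N/2$. Chebyshev's inequality gives ${\rm P}(|J|<N/4)\le8/N$.

Given the data and any auxiliary randomness, the events $\{j\in M\}$ are independent. For $j\in J$, the posterior odds of $j\in M$ are at least $\pi r$. If $|J|\ge N/4$ and $|U|\le N/8$, the posterior probability of $M\subseteq U$ is therefore at most

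$$(1+\pi r)^{-|J\setminus U|}\le\frac1{1+\pi rN/8}\le\frac{16}{\Lambda}.$$

Thus, ${\rm P}(M\subseteq U,\ |U|\le N/8)\le8/N+16/\Lambda$. By Markov's inequality, ${\rm P}(|M|\le h)\ge1/2$. Consequently, for some fixed $M$ with $|M|\le h$,

$${\rm P}_M(M\subseteq U,\ |U|\le N/8)\le16/N+32/\Lambda\le33/\Lambda.$$

The last step uses $\Lambda\le hQ_1(G)\le h\le N/16$. Finally, $L\subseteq M$ and $|U\setminus L|\le N/16$ imply $|U|\le h+N/16\le N/8$. ∎

*Proof of Theorem 3.* Put $\kappa=66\max(1,\tau^{-2})/\rho$. For large $h$, define $z>0$ by $\bar\Phi(z)=\kappa/h$. All implicit constants below depend only on $\tau$ and $\rho$.

(i) Take $n=p=\lfloor h/\{2\bar\Phi(z/\tau)\}\rfloor$ independent responses. Let $Q_1=N(0,1)$, and let $Q_0$ be $N(0,1)$ conditioned on $G=(-\infty,-z]$. By (F2), applied to each coordinate, A1 holds with $\sigma_0=0$ and $\sigma=1$.

Use the selector $\hat M(y)=\{j:y_j>0\}$. With $s=\tau$, a relevant variable has $a_j=1/2$, and an irrelevant variable has $a_j\le\bar\Phi(z/\tau)<1/2$. Thus, A2 holds. For $|M|\le h$, the Hamming risk is at most $h/2+p\bar\Phi(z/\tau)\le h$.

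In Lemma 3, take $r=\bar\Phi(z)$. Then $\Lambda=\kappa\ge33/\rho$ and $N=p$. By (S.1) with $\gamma=1/\tau$, we have $p\asymp W_\tau(h)$. In particular, $N\ge16h$ for large $h$, and (3.5) follows.

(ii) Put

$$\lambda=z(1+\tau^{-2}),\qquad n=p=\Big\lfloor\frac{h}{4\bar\Phi(\lambda/\sqrt{1+\tau^2})}\Big\rfloor.$$

Let $X=I_p$, $\sigma=1$, and $\beta_j=\lambda1_{(j\in M)}$. The lasso with penalty $\lambda$ selects $\{j:|y_j|>\lambda\}$. With $s=\tau$, a relevant variable has $a_j<1/2$, and an irrelevant variable has $a_j=2\bar\Phi(\lambda/\sqrt{1+\tau^2})$. For large $h$ and $|M|\le h$, A2 holds and the Hamming risk is at most $h$. The same bounds hold without added noise.

Here, $Q_0=N(0,1)$ and $Q_1=N(\lambda,1)$. Take $G=[\lambda-z,\infty)=[z/\tau^2,\infty)$. The likelihood ratio is increasing, so we may take $r=\phi(z)/\phi(z/\tau^2)$, its value at the left endpoint of $G$. By Mills' relation,

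$$\Lambda=h\phi(z)\frac{\bar\Phi(z/\tau^2)}{\phi(z/\tau^2)}\sim\tau^2h\bar\Phi(z)=\tau^2\kappa.$$

Hence, $\Lambda\ge33/\rho$ for large $h$. Since $e^{z^2/2}\asymp h/\sqrt{\log h}$, we also have

$$N\asymp h\,\frac{\bar\Phi(z/\tau^2)}{\bar\Phi(z\sqrt{1+\tau^2}/\tau^2)}\asymp h\,e^{z^2/(2\tau^2)}\asymp h\Big(\frac h{\sqrt{\log h}}\Big)^{1/\tau^2}=\frac{W_\tau(h)}{\sqrt{\log h}}.$$

Thus, $N\ge16h$ for large $h$, and Lemma 3 gives (3.5). ∎

*Proof of Theorem 6(ii).* In each batch, observe $D$ and $y=D\beta$, where $\beta_j=1_{(j\in M)}$ and $D$ is diagonal with independent Bernoulli$(1/2)$ entries. Select the support of $y$. A relevant variable is missed with probability $1/2$, and no irrelevant variable is selected. The conditions on the selector therefore hold for $|M|\le h$.

Let $Y_j$ collect the pairs $(D_{jj},y_j)$ from the $K$ batches, and let $G$ be the event that $D_{jj}=0$ in all of them. The laws $Q_0$ and $Q_1$ coincide on $G$ and give it mass $2^{-K}$. Apply Lemma 3 with $r=1$, $N=2^{-K}p\ge16h$, and $\Lambda=2^{-K}h\ge33/\rho$. ∎

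### S7. Proof of Proposition 1

For (i), take $\Psi(z)={\rm E}y+\{{\rm Var}(y)\}^{1/2}z$. For (ii) and (iii), it suffices to treat one coordinate, because a product of $\sigma$-Lipschitz maps is $\sigma$-Lipschitz.

(ii) The following calculation is standard for Gaussian convolutions; see Bardet et al. (2018). Let $f$ be the density of $y_i+\sigma_0Z_1$, with $\sigma_0^2=1/2$. A variable in $[0,1]$ has variance at most $1/4$, so

$$(\log f)''(x)=-\sigma_0^{-2}+\sigma_0^{-4}\,{\rm Var}(y_i\mid y_i+\sigma_0Z_1=x)\le-1.$$

Hence, $f/\phi$ is log-concave, and (F2) applies.

(iii) After centering and rescaling, assume that $\mu_i=0$, $v=1/4$, and $\sigma_0=1$. Then ${\rm P}(|y_i|>x)\le2e^{-8x^2}$. Let $F$ and $f$ be the distribution function and the density of $y_i+Z_1$, and put $\bar F=1-F$. The map $T=F^{-1}\circ\Phi$ carries $N(0,1)$ to $F$, and $T'(z)=\phi(z)/f(x)$ for $x=T(z)$. We show that $T'$ is bounded by an absolute constant. It suffices to treat $x\ge0$, because the same argument applies to $-y_i$.

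Since ${\rm P}(|y_i|\le1/2)\ge1/2$,

$$f(x)\ge\tfrac12\phi(x+\tfrac12),\qquad\bar F(x)\ge\tfrac12\bar\Phi(x+\tfrac12)\ge\bar\Phi(x+\tfrac32).\tag{S.6}$$

We have $\bar\Phi(z)=\bar F(x)$, so $z\le x+3/2$. The standard bound $\phi(z)\le\{1+\max(z,0)\}\bar\Phi(z)$ then gives

$$\phi(z)\le(x+\tfrac52)\bar F(x).\tag{S.7}$$

For $u\ge0$, we have $\bar\Phi(u)\le C_1\phi(u)/(1+u)$. Splitting according to whether $y_i\le x/2$ gives

$$\bar F(x)\le{\rm E}\{\bar\Phi(x-y_i)1_{(y_i\le x/2)}\}+2e^{-2x^2}\le\frac{C_1f(x)}{1+x/2}+2e^{-2x^2}\le\frac{C_2f(x)}{1+x}.$$

The last step uses the first inequality in (S.6), and $C_1$ and $C_2$ are absolute constants. Combining this with (S.7) yields $T'(z)\le5C_2/2$. Undoing the rescaling completes the proof. ∎
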